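# Self-Selection with Discrete Tests and the Inverse Ackermann Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of classification through self-selection. In the model of Zhang, Cheng, and Conitzer (2021), good and bad agents pay a cost $c$ per test, retake tests at will, and submit any subset of their outcomes. When $c$ is fixed externally, they show that continuous outcomes allow perfect accuracy, and give one discrete example where it is impossible.

We determine, up to constant factors, how cheap discrete tests must be to guarantee perfect accuracy. Fix the number of outcomes $k\ge2$ and a positive lower bound on the bad distribution's probabilities. If the two distributions are at total variation distance $d$, then perfect accuracy is possible at all costs below a critical value whose reciprocal is $\Theta(\log(1/d))$ for $k=2$, $\Theta(\log\log(1/d))$ for $k=3$, and $\Theta(\log^*(1/d))$ for $k=4$. Each further outcome moves the answer one level along the inverse Ackermann hierarchy. The upper and lower bounds hold for every such pair of distributions. We also find the exact minimum expected number of tests for continuous (piecewise constant) distributions, which the earlier work left open.

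## 1 Introduction

Many tests report little more than a grade. A driving test is passed or failed, and a language exam places its taker in one of a few bands. Such tests can usually be retaken, and unfavorable results need not be shown. A *principal* who relies on them must decide which collections of grades are enough for acceptance. Each *agent* then decides whether collecting them is worth the effort.

Zhang, Cheng, and Conitzer (2021), henceforth ZCC, observed that the agent's decision can itself do the classifying. If acceptance is worth its expected cost to good agents only, then bad agents stay away and no mistakes are made. This requires calibration, especially when the two types perform almost equally well. A principal who sets the price of a test can calibrate the price. A principal who observes continuous outcomes can calibrate a threshold.

A principal who has neither option can only choose which combinations of grades to accept. ZCC show that this can fail, using two outcomes and a test that costs $90\%$ of the value of acceptance. One may suspect that the high cost is to blame, which suggests our main question:

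*How cheap must a discrete test be for perfect accuracy to be guaranteed?*

When outcomes are continuous, accuracy is settled but efficiency is not. ZCC find the optimal worst-case number of tests for distributions with a common support. They leave open how much better one can do in expectation on a given instance. So we also ask:

*What is the smallest expected number of tests compatible with perfect accuracy?*

**Our results.** We begin with an inequality that holds for every policy. It says that the reciprocals of the two types' expected numbers of tests obey the Neyman–Pearson bound for a *single* sample. This answers the second question in ZCC's continuous model. The optimum is $1/\beta(c)$, where $\beta(c)$ is the power of the best one-sample hypothesis test at level $c$, and a memoryless policy attains it.

We then turn to $k$ discrete outcomes, where memory matters a great deal. No cost is small enough for all instances: at every cost, almost every bad distribution has a neighborhood of good distributions that cannot be separated from it. However, the resolution available to the principal improves extremely quickly as the cost falls.

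Fix $k$, and suppose the bad distribution gives each outcome probability at least a constant $b>0$. Let $d$ be the total variation distance between the types, and let $c^*$ be the largest number such that all costs below it allow perfect accuracy. Our main result is that, as $d\to0$, every such instance satisfies the following.

| Number of outcomes | Order of $1/c^*$ |
|---|---|
| $2$ | $\log(1/d)$ |
| $3$ | $\log\log(1/d)$ |
| $4$ | $\log^*(1/d)$ |
| $k$ | $\alpha_{k-1}(\log(1/d))$ |

Here $\alpha_j$ is the inverse of the $j$-th Ackermann function, and the constants depend only on $k$ and $b$. For example, with four outcomes and small $c$, the principal can separate types whose distance is one over a tower of twos of height $\Omega(1/c)$. At most costs, no policy does better, apart from the constant in the height.

Our policies use $O(1/c+\log(1/d))$ tests in the worst case. We give instances on which this is optimal, so ZCC's bound of $\lfloor1/c\rfloor+1$ tests does not carry over to discrete outcomes.

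**Related work.** The closest work is ZCC, whose model we use unchanged. Their Example 1 is, to our knowledge, the only earlier result on discrete outcomes at a fixed cost in this model. The policy that attains our bound on the expected number of tests comes from their Theorem 4; our contribution there is the lower bound. Their Proposition 2 gives a lower bound of $1/(2c)$ for one pair of distributions.

Self-selection has a long history in economics (Spence 1973; Guasch and Weiss 1981). More recent work on retaking tests compares score-reporting rules in terms of accuracy, effort and equity (Kannan et al. 2021; Ling, Sen, and Ziani 2026). It does not address which expected waiting times a policy can implement, which is the question behind our results.

We borrow tools from two areas. The restart argument in Lemma 1 is the fact from reliability theory that "new better than used" lifetimes dominate exponential ones of the same mean in the Laplace order (Klefsjö 1983). Our discrete results use finiteness theorems for $\mathbb N^k$ (Dickson 1913; Maclagan 2001) and ideas from their quantitative versions (Moreno Socías 1992; Figueira et al. 2011). In particular, Lemma 7 adapts the decomposition of Figueira et al. Our construction follows the lexicographic pattern of the extremal sequences in that literature, combined with a greedy subset-sum argument going back to Kakeya (1914).

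Finally, the fusible numbers (Erickson, Nivasch, and Xu 2021) are an earlier example of a well-ordered set of waiting times whose gaps shrink extremely fast. They suggested looking for a similar phenomenon here.

## 2 Preliminaries

We first recall the model and set up notation.

**Agents and policies.** An agent has a distribution $D\in\{G,B\}$ over an outcome space $O$, where $G\ne B$. Each test costs $c\in(0,1)$ and returns an independent draw from $D$. Acceptance has value $1$.

A policy $\mathcal P$ is a collection of finite multisets of outcomes, and it accepts an agent whose outcomes contain one of them. Policies are thus deterministic. We assume that acceptance is a measurable event and that the empty multiset is not accepted. A policy is *memoryless* if it consists of singletons. Throughout, we write
$$L=1/c,\qquad d=d_{\mathrm{TV}}(G,B).$$

**Perfect accuracy.** Let $V_D=V_D(\mathcal P)\in[1,\infty]$ be the expected number of draws from $D$ until $\mathcal P$ accepts. ZCC (Lemma 2) show that a rational agent tests until acceptance if $cV_D<1$, and otherwise takes no test. So $(\mathcal P,c)$ is *perfectly accurate* iff
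$$V_G<L\le V_B. \tag{1}$$
We call $G$ and $B$ *separable at cost $c$* if some policy satisfies (1).

**Discrete policies as down-sets.** When $O=[k]$, a multiset is a count vector $x\in\mathbb N^k$, of size $|x|=\sum_i x_i$. The rejected vectors form a nonempty *down-set* $R$, meaning that $y\le x\in R$ implies $y\in R$. Every nonempty down-set arises from a policy. For $X\subseteq\mathbb N^k$, define its *weight*
$$w_D(X)=\sum_{x\in X}\frac{|x|!}{x_1!\cdots x_k!}\prod_i D(i)^{x_i}.$$
This is the expected number of times $t\ge0$ at which the counts of the first $t$ draws lie in $X$. In particular, $V_D=w_D(R)$. For example, the policy that asks for $s$ copies of outcome $1$ rejects
$$H_s=\{x: x_1<s\},\qquad\text{and}\qquad w_D(H_s)=s/D(1).$$

A distribution is *$b$-balanced* if every outcome has probability at least $b$. In Section 4 and its proofs, $k\ge2$ and $b\in(0,1/k]$ are fixed. All constants, including those implicit in asymptotic notation and in "sufficiently large," depend only on $k$ and $b$.

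**The Ackermann hierarchy.** Write $f^{(n)}$ for the $n$-fold iterate of $f$. Let
$$A_1(n)=2n,\qquad A_{j+1}(n)=A_j^{(n)}(1),\qquad \alpha_j(z)=\min\{n\ge1:A_j(n)\ge z\}.$$
Thus $A_2(n)=2^n$, and $A_3(n)$ is a tower of $n$ twos. Each $A_j$ is increasing. For $j\ge2$ we have $A_j(n)\ge2^n$ and $A_j(n+1)\ge2A_j(n)$. For $j\ge3$ we have $A_j(n+1)\ge2^{A_j(n)}$.

## 3 Optimal Expected Efficiency: Memory Does Not Help

A memoryless policy that accepts the outcomes in $P\subseteq O$ has $1/V_D=D(P)$. Our first lemma says that no policy achieves a better tradeoff between $1/V_G$ and $1/V_B$ than a randomized test of one sample.

**Lemma 1.** *For every outcome space, every policy and every $\lambda\ge0$,*
$$\frac1{V_G}\le\frac{\lambda}{V_B}+\sup_{S\subseteq O}\bigl(G(S)-\lambda B(S)\bigr).$$
*In particular, $1/V_G-1/V_B\le d$.*

All proofs appear in the appendix. To see why the lemma holds, give the good agent a stream of bad outcomes at rate $\lambda$, together with a stream of extra outcomes. At best, an extra outcome leads to immediate acceptance. This opportunity helps most when the ordinary stream makes no progress over time, and progress is never negative because outcomes can be withheld.

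**Theorem 1.** *(i) Let $O=[0,k]$, let $G\ne B$ have densities that are constant on each interval $(i-1,i)$, and let $0<c<1$. Put $\beta(c)=\max\{G(P):B(P)=c\}$. The minimum of $V_G$ over all perfectly accurate policies is exactly $1/\beta(c)$, and a memoryless policy attains it.*

*(ii) Let $O=[k]$. Every perfectly accurate pair $(\mathcal P,c)$ satisfies*
$$cV_G\ge\min_{o:\,G(o)>0}B(o)/G(o).$$

Part (ii) extends the cost lower bound in ZCC's Theorem 3 from memoryless policies to all policies.

Lemma 1 also turns gaps among the possible values of $V_B$ into impossibility results. For a perfectly accurate policy and $0<\varepsilon\le1$,
$$V_B\ge L+\varepsilon\quad\Longrightarrow\quad d>\frac1L-\frac1{L+\varepsilon}\ge\frac{\varepsilon}{L(L+1)}. \tag{2}$$
So separating nearby types requires a policy whose value $V_B$ is very close to $L$.

## 4 The Discrete Fixed-Cost Case

From now on $O=[k]$, and the principal does not control $c$.

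### 4.1 No Cost Is Small Enough for All Instances

We first show that the failure in ZCC's example occurs at every cost.

**Proposition 1.** *Fix $k\ge2$ and $0<c<1$. For Lebesgue-almost every distribution $B$ on $[k]$, there is $\eta>0$ such that no $G$ with $d_{\mathrm{TV}}(G,B)\le\eta$ is separable from $B$ at cost $c$.*

The reason is that the possible values of $V_B$ form a well-ordered set of real numbers. They can accumulate at $L$ from below, but never from above, which is the side required by (1). This argument gives no estimate of $\eta$. The next two subsections provide one.

### 4.2 Memory Can Substitute for Continuous Outcomes

**Theorem 2.** *There are constants $\gamma,c_0>0$ with the following property. If $B$ is $b$-balanced, $c\le c_0$, and*
$$d\ge2^{-A_{k-1}(\lfloor\gamma/c\rfloor)},$$
*then $G$ and $B$ are separable at cost $c$. Moreover, the policy can be chosen so that no agent needs more than $O(1/c+\log(1/d))$ tests.*

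We start from a policy that asks for $s$ copies of an outcome favored by good agents. It gives them an advantage of order $Ld$ tests, but changing $s$ moves $V_B$ in steps of constant size. The main work is to make much finer adjustments while changing the policy only a little.

**Lemma 2.** *There is a constant $\gamma>0$ such that for every $b$-balanced $B$ and every sufficiently large real $\ell$, some down-set $R$ satisfies*
$$\ell\le w_B(R)\le\ell+2^{-A_{k-1}(\lfloor\gamma\ell\rfloor)}\quad\text{and}\quad w_B(R\,\triangle\,H_s)\le3/b,$$
*where $s=\lceil B(1)\ell\rceil$.*

The adjustments accept increasingly unlikely records. We divide $H_s$ into faces on which the first few counts are fixed, and trim the faces in lexicographic order. Trimming a two-dimensional face multiplies the number of correct digits of $V_B$ by a constant factor. When we reach a face of higher dimension, the remaining error is so small that we only need to trim it far from the origin. That leaves many of its subfaces untouched, in number proportional to the digits already obtained. Each dimension therefore iterates the gain of the previous one, which is the Ackermann recursion.

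### 4.3 A Matching Lower Bound

Theorem 2 cannot be improved beyond the constant $\gamma$.

**Theorem 3.** *There is an integer constant $C$ with the following property. For every $b$-balanced $B$ and every integer $N\ge2$, there is a set $X\subseteq(1,N]$ of Lebesgue measure at most $2^{-N}$ such that whenever*
$$1/c\in(1,N]\setminus X\quad\text{and}\quad d_{\mathrm{TV}}(G,B)\le2^{-A_{k-1}(CN)},$$
*the distributions $G$ and $B$ are not separable at cost $c$.*

Some exceptional costs are unavoidable. If $1/c=s/B(1)$, then $H_s$ separates $B$ from every $G$ with $G(1)>B(1)$. The theorem follows from (2) and the next lemma.

**Lemma 3.** *There is an integer constant $C'$ such that for every $b$-balanced $B$ and integer $N\ge2$, the set*
$$\{w_B(R): R\text{ is a down-set}\}\cap[0,N+1]$$
*is covered by intervals of total length at most $2^{-N}/3$, each of length at least $2^{-A_{k-1}(C'N)}$.*

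Intuitively, to match more and more digits of a typical number, a policy must keep introducing minimal accepted records at a steady rate. These records form an antichain in $\mathbb N^k$. An antichain whose elements grow at a controlled rate has bounded length, so the policy eventually runs out of adjustments.

Together, the two theorems answer our main question.

**Definition 1** (Critical Cost). The *critical cost* $c^*(G,B)$ is the supremum of all $c'\in(0,1]$ such that $G$ and $B$ are separable at every cost $0<c<c'$.

**Corollary 1.** *For every $b$-balanced $B$ on $[k]$ and every $G\ne B$,*
$$\frac1{c^*(G,B)}=\Theta\Bigl(\alpha_{k-1}\bigl(\log_2(1/d)\bigr)\Bigr).$$

### 4.4 The Worst-Case Number of Tests

With continuous outcomes, $\lfloor1/c\rfloor+1$ tests suffice however close the types are (ZCC, Theorem 5). The additional logarithmic term in Theorem 2 cannot be removed in general.

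**Proposition 2.** *Let $B$ be uniform on $[k]$, let $G$ have full support, and let $1/c=m+1/(k+1)$ for an integer $m\ge1$. If a perfectly accurate policy accepts good agents within $n$ tests with probability $1$, then*
$$n=\Omega\bigl(1/c+\log(1/d)\bigr).$$

On these instances, whenever Theorem 2 applies, the optimal worst-case number of tests is $\Theta(1/c+\log(1/d))$. Good agents still take fewer than $1/c$ tests in expectation, by (1).

## 5 Conclusion and Future Research

Memory plays different roles in the two settings. With continuous outcomes, it does not reduce the expected number of tests. With discrete outcomes, it lets the principal calibrate incentives, and the Ackermann hierarchy describes how finely she can do so.

Our constants depend on $k$ and $b$, and we have not optimized them. It remains open how the critical cost behaves when $k$ grows or some outcomes are very rare. Another direction is the computational complexity of deciding separability for given rational $G$, $B$ and $c$.

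## Ethics Statement

This work is theoretical. The policies in Theorem 2 rely on exact knowledge of both distributions and on agents responding to minute differences in expected cost. They mark the limits of the model and are not intended for decisions about people, whose costs of retaking tests vary widely.

## A Omitted Proofs

### A.1 Expected Efficiency and Impossibility at Every Cost

*Proof of Lemma 1.* For $\lambda=0$ the claim is $V_G\ge1$, so assume $\lambda>0$.

For a finite measure $\mu$ on $O$, let outcomes arrive according to a Poisson process with intensity $dt\otimes\mu$. Let $\tau(\mu)$ be the time of acceptance. For a distribution $D$, the interarrival times of the $\lambda D$-process have mean $1/\lambda$ and are independent of the outcomes. Hence $\mathbb E[\tau(\lambda D)]=V_D/\lambda$. Increasing $\mu$ adds arrivals, so it cannot increase $\mathbb E[\tau(\mu)]$.

Let $\nu$ be the positive part of $G-\lambda B$. Its mass $a$ is the supremum in the lemma, and $G\le\lambda B+\nu$. If $a=0$, the claim follows by monotonicity.

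Otherwise, let $\tau=\tau(\lambda B)$, and let $Z\sim\mathrm{Exp}(a)$ be the first arrival time of an independent $\nu$-process. The superposition of the two processes is not accepted before time $\min(\tau,Z)$. Therefore
$$V_G\ge m:=\mathbb E[\min(\tau,Z)]=\int_0^\infty e^{-az}\Pr[\tau>z]\,dz.$$
Note that $\Pr[Z<\tau]=am$.

Let $\tau'$ be the additional time after $Z$ until the $\lambda B$-arrivals after $Z$ are accepted on their own. It has the law of $\tau$ and is independent of the event $Z<\tau$. Since extra outcomes never prevent acceptance,
$$\tau\le\min(\tau,Z)+\mathbb I[Z<\tau]\,\tau',\qquad\text{so}\qquad\mathbb E[\tau]\le m+am\,\mathbb E[\tau].$$
If $\mathbb E[\tau]<\infty$, this gives $1/V_G\le1/m\le1/\mathbb E[\tau]+a=\lambda/V_B+a$.

If $\mathbb E[\tau]=\infty$, then $\tau=\infty$ almost surely. Indeed, if $\Pr[\tau\le z]>0$ for some $z$, independent windows of length $z$ would give a finite mean. So $m=1/a$, and the claim holds again. $\square$

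*Proof of Theorem 1.* (i) Order the pieces by decreasing ratio of $G$ to $B$, placing those of $B$-mass zero first. Let $P$ be the shortest initial segment with $B(P)=c$, and let $\lambda$ be the ratio on the piece where $P$ ends. The density of $G-\lambda B$ is nonnegative on $P$ and nonpositive elsewhere. So
$$\sup_S\bigl(G(S)-\lambda B(S)\bigr)=G(P)-\lambda c,$$
and $G(P)=\beta(c)$. A perfectly accurate policy has $1/V_B\le c$, so Lemma 1 gives $1/V_G\le\beta(c)$.

The function $\beta$ is concave and lies on or above the diagonal. It is not the diagonal, since $G\ne B$. Thus $\beta(c)>c$. The memoryless policy accepting $P$ has $V_G=1/\beta(c)<L=V_B$, so it is perfectly accurate and attains the bound.

(ii) Let $\rho$ be the minimum, which we may assume is positive. With $\lambda=1/\rho$, the supremum in Lemma 1 is zero. So $1/V_G\le1/(\rho V_B)\le c/\rho$. $\square$

*Proof of Proposition 1.* We use two published facts. Every subset of $\mathbb N^k$ has finitely many minimal elements (Dickson 1913). There is no infinite family of down-sets of $\mathbb N^k$ that are pairwise incomparable under inclusion (Maclagan 2001, Theorem 1.2, after taking complements). The first fact implies that there are countably many down-sets, and no infinite strictly decreasing chain of them.

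Suppose $w_B(R_1)>w_B(R_2)>\cdots$. For $i<j$, either $R_i\supsetneq R_j$ or the two sets are incomparable. Ramsey's theorem then gives an infinite decreasing chain or an infinite antichain, a contradiction. So the values $w_B(R)$ are well-ordered. In particular, for each $B$ there is $\varepsilon\in(0,1]$ such that no value lies in $(L,L+\varepsilon)$.

For $R\ne\mathbb N^k$, the map $D\mapsto w_D(R)$ is a rational function on the distributions of full support. To see this, cap every count at the largest coordinate of a minimal accepted vector. Then $w_D(R)$ is the expected absorption time of a finite Markov chain. A rational function either equals $L$ identically or equals $L$ on a null set. By countability, almost every $B$ has full support and the following property: if $w_B(R)=L$, then $w_D(R)=L$ for all $D$ of full support.

Fix such a $B$, and let $G$ be close enough to have full support. If $R$ satisfies (1), then $w_B(R)\ne L$, so $w_B(R)\ge L+\varepsilon$. By (2), $d>\varepsilon/(L(L+1))$. $\square$

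### A.2 The Construction

Throughout, $B$ is $b$-balanced, and we write $p_i=B(i)$ and $w=w_B$. We need three estimates. Put $\sigma=b^2/16$, and for an integer $M\ge1$ let $S_M=\{x:\min_ix_i<M\}$.

**Lemma 4.** *Every down-set $R$ with $w(R)\le M$ lies in $S_M$. If $D$ is $(b/2)$-balanced and $t\ge4M/b$, then*
$$w_D(\{x\in S_M:|x|=t\})\le ke^{-2\sigma t}.$$
*Consequently, there is a constant $C_0$ such that $w(\{x\in S_M:|x|>K\})\le e^{-\sigma K}$ for all $K\ge C_0M$.*

*Proof.* A down-set with a point outside $S_M$ contains all vectors of size at most $M$, so its weight is at least $M+1$. After $t\ge4M/b$ draws, each count has mean at least $bt/2$. By Hoeffding's inequality, it is below $M\le bt/4$ with probability at most $e^{-b^2t/8}$. Take a union bound over the outcomes, and sum over $t>K$ for the last claim. $\square$

**Lemma 5.** *Suppose $L$ is sufficiently large, $Ld\le2k$ and $M\le2L$. If $E\subseteq S_M$ and $w(E)\le3/b$, then $|w_G(E)-w(E)|=O(L^{3/4}d)$.*

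*Proof.* For large $L$ we have $d\le b/2$, so $G$ is $(b/2)$-balanced. Let $z_i=\ln(G(i)/p_i)$ and $Y(x)=\sum_ix_iz_i$. Then $w_G(x)=e^{Y(x)}w(x)$ and $|z_i|\le2d/b$. Expanding the logarithm gives $\sum_ip_iz_i=O(d^2)$.

Put $t_1=\lceil4M/b\rceil=O(L)$. For $|x|\le t_1$ we have $|Y(x)|=O(Ld)=O(1)$, and so $|e^{Y(x)}-1|=O(|Y(x)|)$. After $t\le t_1$ draws from $B$, the variable $Y$ is a sum of $t$ independent terms of size $O(d)$ and mean $O(d^2)$. Its fourth moment is $O(t^2d^4+t^4d^8)=O(L^2d^4)$. By Hölder's inequality,
$$\sum_{x\in E,\ |x|\le t_1}w(x)|Y(x)|\le w(E)^{3/4}\Bigl(\sum_{|x|\le t_1}w(x)Y(x)^4\Bigr)^{1/4}=O(L^{3/4}d).$$

For $|x|>t_1$, use $|w_G(x)-w(x)|\le|Y(x)|\,(w_G(x)+w(x))$. By Lemma 4, these points contribute $O\bigl(d\sum_tte^{-2\sigma t}\bigr)=O(d)$. $\square$

Put $\kappa=b^2/50$.

**Lemma 6.** *Let $n\ge20/b$ and $\pi\in[b,1-b]$, and write $a_i=\Pr[\mathrm{Bin}(n,\pi)=i]$. If $0\le i_0\le n$ and $0<z\le\sum_{i\ge i_0}a_i$, then some $I\subseteq\{i_0,\dots,n\}$ satisfies*
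$$0<z-\sum_{i\in I}a_i\le e^{-\kappa n}.$$

*Proof.* Scan $i=i_0,\dots,n$, and include $i$ iff $a_i$ is strictly smaller than the current remainder. The remainder stays positive, so some index is skipped. Let $i$ be the last one. The final remainder is at most $a_i-\sum_{j>i}a_j$, so this quantity is positive.

Suppose $i<(\pi+b/10)n$. Then $i+2\le(\pi+b/5)n\le n$. For $j\in\{i,i+1\}$,
$$\frac{a_{j+1}}{a_j}=\frac{(n-j)\pi}{(j+1)(1-\pi)}\ge\frac{4/5}{6/5}=\frac23.$$
This gives $a_{i+1}+a_{i+2}>a_i$, a contradiction. So $i\ge(\pi+b/10)n$, and Hoeffding's inequality gives $a_i\le e^{-\kappa n}$. $\square$

*Proof of Lemma 2.* **Two outcomes.** Let $R_t=H_{s-1}\cup\{x:|x|\le t\}$, and take the least $t$ with $w(R_t)\ge\ell$. Since $w(H_{s-1})<\ell$, we have $t\ge s-1\ge b\ell-1$.

The excess $w(R_t)-\ell$ is less than the weight of $R_t\setminus R_{t-1}=\{x:|x|=t,\ x_1\ge s-1\}$. These points are maximal in $R_t$, so removing any of them leaves a down-set. Their weights are binomial probabilities. If the excess is positive, Lemma 6 lets us remove some of them to obtain $R$ with $\ell\le w(R)\le\ell+e^{-\kappa t}$. If it is zero, take $R=R_t$.

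This is the required precision when $\gamma$ is small. Since $H_{s-1}\subseteq R$, we also have $w(R\triangle H_s)\le1+2/b\le3/b$.

**Faces.** Now let $k\ge3$. Call $x_{k-1}+x_k$ the *clock* of $x$, and put $q=p_{k-1}+p_k$. For $1\le j\le k-2$ and $y\in\mathbb N^j$, the *face* $F(y)$ consists of the vectors whose first $j$ coordinates equal $y$. Its *height* is $k-1-j$. Its weight is finite, being at most $1/p_1$.

Let $F(y,>n)$ be the part of $F(y)$ with clock greater than $n$. Let $u(y,n)$ be the weight of the part with clock exactly $n$. With $Q=p_1+\dots+p_j+q$,
$$u(y,n)=\frac1Q\cdot\frac{(|y|+n)!}{y_1!\cdots y_j!\,n!}\Bigl(\frac qQ\Bigr)^n\prod_{i\le j}\Bigl(\frac{p_i}Q\Bigr)^{y_i}. \tag{3}$$
Indeed, if we ignore outcomes $j+1,\dots,k-2$, the counts reach $(y,n)$ with the displayed multinomial probability. They then stay there for $1/Q$ steps in expectation.

Write $y^-$ for $y$ with its last coordinate decreased by one, when that coordinate is positive. From (3),
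$$u(y,n)\le\frac1b,\qquad u(y,n+1)\ge b\,u(y,n),\qquad u(y^-,n+1)\ge\frac b{n+1}\,u(y,n). \tag{4}$$

We also use the following fact.

> $(*)$ Take two disjoint nonempty sets of outcomes and an integer $v\ge8/b^2$. With probability at least $1/2$, more than $bv/2$ draws from the first set precede the $v$-th draw from the second.

This count is negative binomial, with mean at least $bv$ and variance at most $1/b$ times its mean. So $(*)$ follows from Chebyshev's inequality.

**Constants.** Choose an integer $r\ge2$ with $\bigl(1+\kappa/(2\ln(1/b))\bigr)^r\ge2$, and put $\theta=b/(2r)$. Choose an integer $n_0\ge\max(20/b,8/b^2)$ such that for all $n\ge n_0$,
$$\frac{n+1}b\le e^{\kappa n/2}\qquad\text{and}\qquad\bigl\lfloor\theta\,2^{\lfloor\theta n\rfloor}\bigr\rfloor\ge n. \tag{5}$$

**Tasks and runs.** A *task* is a triple $(y,n,\delta)$ with $n\ge n_0$ and $0<\delta\le w(F(y,>n))$. It asks us to remove weight just below $\delta$ from $F(y,>n)$. Its height is that of $F(y)$. It is *light* if
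$$\delta\le e^{-\kappa n/2}u(y,n+1).$$
A *solution* consists of an integer $n'>n$ and a set $U$, upward closed within $F(y)$, such that
$$F(y,>n')\subseteq U\subseteq F(y,>n),\qquad0<\delta':=\delta-w(U)\le e^{-\kappa n'}u(y,n'). \tag{6}$$
We say that the solution advances the clock from $n$ to $n'$.

If $y^-$ is defined, then (4), (5) and (6) give $\delta'\le e^{-\kappa n'/2}u(y^-,n'+1)$. So $(y^-,n',\delta')$ is a light task, which we call the *successor*. A *run* solves a task, then its successor, and so on, until it has solved a task whose last coordinate is zero. A run starting at last coordinate $i$ contains $i$ light tasks after its first task.

**Claim.** *There is a rule that solves every task, under which any $r$ consecutive light tasks of height $m$ in a run advance the clock from $n$ to at least $A_m(n)$.*

We prove the claim by induction on $m$.

*Height $1$.* Here only the last two coordinates are free. Choose $n'>n$ with
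$$w(F(y,>n'))<\delta\le w(F(y,>n'-1)).$$
The points of $F(y)$ with clock $n'$ are pairwise incomparable. Their weights are $u(y,n')$ times the probabilities of $\mathrm{Bin}(n',p_k/q)$. By Lemma 6, we can add some of them to $F(y,>n')$ to obtain an upward closed set $U$ satisfying (6).

If the task is light, then by (4),
$$b^{\,n'-n}u(y,n+1)\le u(y,n'+1)<\delta\le e^{-\kappa n/2}u(y,n+1).$$
So $n'\ge\bigl(1+\kappa/(2\ln(1/b))\bigr)n$. By the choice of $r$, any $r$ consecutive light tasks at least double the clock, as required.

*Height $m\ge2$.* The face $F(y)$ is the disjoint union of the subfaces $F((y,i))$ for $i\ge0$. Choose $a\ge0$ with
$$\sum_{i>a}w(F((y,i),>n))<\delta\le\sum_{i\ge a}w(F((y,i),>n)). \tag{7}$$
Put $F((y,i),>n)$ into $U$ for every $i>a$. What remains of $\delta$ defines a task on $(y,a)$ with clock $n$. Perform the run from this task, add all its sets to $U$, and let $n'$ be its final clock.

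We check that $U$ is upward closed within $F(y)$. Its part in each subface is upward closed there, so it suffices to consider moving a point of $U$ from subface $i$ to subface $i+1$.

- If $i\ge a$, the point has clock greater than $n$. All such points of subface $i+1$ are in $U$.
- If $i<a$, its clock exceeds the final clock of the task on subface $i+1$. By (6), all such points of subface $i+1$ are in $U$.

The inclusions in (6) hold because the clock increases along the run. The final remainder is positive and at most $e^{-\kappa n'}u((y,0),n')\le e^{-\kappa n'}u(y,n')$. So we have a solution.

Now suppose the task is light. Then $\delta\le u(y,n+1)/2$ by (5). By (3), the ratios $u((y,i),n+1)/u(y,n+1)$, for $i\ge0$, form a negative binomial distribution. It counts the copies of outcome $j+1$ that precede the $(|y|+n+2)$-th draw from $\{1,\dots,j,k-1,k\}$. By $(*)$,
$$\sum_{i>bn/2}u((y,i),n+1)\ge\tfrac12u(y,n+1)\ge\delta.$$
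Comparing with (7) gives $a>bn/2$. The run contains $a$ light tasks of height $m-1$, so by induction,
$$n'\ge A_{m-1}^{(\lfloor a/r\rfloor)}(1)\ge A_m(\lfloor\theta n\rfloor)\ge2^{\lfloor\theta n\rfloor}.$$
A second light task then advances the clock to at least $A_m(\lfloor\theta n'\rfloor)\ge A_m(n)$, by (5). Since $r\ge2$, the claim follows.

**The policy.** Let $\delta=w(H_s)-\ell\in[0,1/p_1)$. If $\delta=0$, take $R=H_s$.

Otherwise, note from (3) that $p_1u((i),\cdot)$ is the distribution of the clock when the $(i+1)$-th copy of outcome $1$ arrives. For large $\ell$, fact $(*)$ therefore gives
$$w(F((i),>n_0))\ge\frac1{2p_1}\qquad\text{for }i\in\{s-1,s-2\}.$$
If $((s-1),n_0,\delta)$ is a task, perform the run from it. If it is not, first remove $F((s-1),>n_0)$. The remainder then lies in $(0,1/(2p_1))$ and defines a task on $(s-2)$ with clock $n_0$. Perform the run from that task instead.

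Let $U$ be everything removed. As in the inductive step, $U$ is upward closed within $H_s$. So $R=H_s\setminus U$ is a down-set, and $w(R\triangle H_s)<\delta<1/b$.

The run contains at least $s-2\ge b\ell-2$ light tasks of height $k-2$. By the claim, its final clock satisfies $n'\ge A_{k-1}(\lfloor(b\ell-2)/r\rfloor)$. By (4) and (6),
$$0<w(R)-\ell\le e^{-\kappa n'}/b\le2^{-A_{k-1}(\lfloor\theta\ell\rfloor)}.$$
The last inequality holds for large $\ell$, because $\lfloor(b\ell-2)/r\rfloor-\lfloor\theta\ell\rfloor$ tends to infinity and $A_{k-1}$ at least doubles at each step. Take $\gamma=\theta$. $\square$

*Proof of Theorem 2.* Relabel the outcomes so that $\Delta=G(1)-p_1\ge d/k$. Put
$$\ell=L+d/2,\qquad s=\lceil p_1\ell\rceil,\qquad M=\lceil L+1+1/b\rceil.$$
For large $L$ we have $M\le2L$. We first find a down-set $R$ with
$$w_G(R)<L\qquad\text{and}\qquad\ell\le w(R)\le M.$$

If $Ld\ge2k$, take $R=H_s$. Then $\ell\le w(R)\le\ell+1/b\le M$. Also $s<p_1L+2\le G(1)L$, so $w_G(R)<L$.

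If $Ld<2k$, take $R$ from Lemma 2. The hypothesis on $d$ gives $\ell\le w(R)\le\ell+d\le M$. We have
$$w(H_s)-w_G(H_s)=\frac{s\Delta}{p_1G(1)}\ge\frac{Ld}k.$$
By Lemma 4, both $R$ and $H_s$ lie in $S_M$. Applying Lemma 5 to $R\setminus H_s$ and $H_s\setminus R$ gives, for large $L$,
$$w(R)-w_G(R)\ge\frac{Ld}k-O(L^{3/4}d)\ge2d.$$
Hence $w_G(R)\le\ell-d<L$.

In either case, choose an integer $K=O(L+\log(1/d))$ with $K\ge C_0M$ and $e^{-\sigma K}\le d/2$. Replace $R$ by $R\cap\{x:|x|\le K\}$. By Lemma 4, its weight under $B$ is still at least $L$. Its weight under $G$ has not increased. The resulting policy satisfies (1) and accepts every record of $K+1$ tests. $\square$

### A.3 The Lower Bounds

The next lemma is a form of the known length bounds for Dickson's lemma. We prove it because we need a bound of this precise shape. The decomposition follows Figueira et al. (2011).

**Lemma 7.** *Let $k\ge4$ and $W\ge5$ be integers. If $g_1,\dots,g_J\in\mathbb N^k$ are pairwise incomparable and $\|g_t\|_\infty\le Wt^2$ for all $t$, then $J\le A_{k-1}(4kW+3)$.*

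*Proof.* A *flat* is a subset of $\mathbb N^k$ obtained by fixing some coordinates. Its dimension is the number of free coordinates. We process $g_1,g_2,\dots$ in order, maintaining a list of flats of positive dimension that covers the unprocessed vectors. Initially the list contains only $\mathbb N^k$.

At step $t$, remove a flat containing $g_t$. If it has dimension one, it contains no other vector of the antichain. Otherwise, add all flats obtained from it by fixing one more coordinate to a value below the corresponding coordinate of $g_t$. A later vector in the removed flat is not above $g_t$, so it lies in one of the added flats.

Put $t_0=kW\ge20$. Step $t$ adds at most $t_0t^2$ flats. So after $t\ge t_0$ steps, the list has at most $t^4$ members. Define
$$h_1(t)=t+1,\qquad h_{j+1}(t)=h_j^{(t^4+1)}(t).$$
We claim that if $t\ge t_0$ and $h_j(t)\le J$, then some step in $(t,h_j(t)]$ removes a flat of dimension at least $j$.

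This is clear for $j=1$. Suppose it holds for $j$, and no flat of dimension at least $j+1$ is removed during $(t,h_{j+1}(t)]$. Then no flat of dimension $j$ is added in this period. But by induction at least $t^4+1$ of them are removed, which is impossible. This proves the claim.

Only step $1$ removes a flat of dimension $k$, and it adds at most $t_0$ flats of dimension $k-1$. The claim therefore gives $J<h_{k-1}^{(t_0+1)}(t_0)$.

For $t\ge20$ we have $3t^4+t+3\le2^t$ and $h_2(t)\le t^5$. Hence $h_3(t)\le t^{5^{t^4+1}}\le A_2^{(3)}(t)$. Suppose $h_j\le A_{j-1}^{(3)}$ on this range, for some $j\ge3$. Using $t\le A_j(t)$,
$$h_{j+1}(t)\le A_{j-1}^{(3t^4+3)}(A_j(t))=A_j(3t^4+t+3)\le A_j(2^t)\le A_j^{(3)}(t).$$
So $h_{k-1}\le A_{k-2}^{(3)}$ on this range, and
$$J\le A_{k-2}^{(3t_0+3)}\bigl(A_{k-1}(t_0)\bigr)=A_{k-1}(4t_0+3).\qquad\square$$

*Proof of Lemma 3.* Put $M=N+1$, and consider the down-sets $R$ with $w(R)\le M$. Write $R[K]=R\cap\{0,\dots,K\}^k$. By Lemma 4, $R\subseteq S_M$, and for $K\ge C_0M$,
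$$w(R)\in\bigl[w(R[K]),\ w(R[K])+e^{-\sigma K}\bigr]. \tag{8}$$

Let $\Lambda\ge\max(C_0,5)$ be a sufficiently large integer constant. We will define integers $\Lambda M\le K_1<K_2<\cdots$ and assign each $R$ a *stage* $t$, so that:

- (a) the down-sets of stage $t$ have at most $e^{\sigma K_t/2}$ distinct truncations $R[K_t]$;
- (b) every stage that occurs satisfies $K_t\le A_{k-1}(O(M))$.

This suffices. Cover each $w(R)$ by the interval (8) with $K=K_t$, where $t$ is the stage of $R$. By (a), the total length is at most $\sum_{K\ge\Lambda M}e^{-\sigma K/2}\le2^{-N}/3$ for large $\Lambda$. By (b), each interval has length $e^{-\sigma K_t}\ge2^{-K_t}\ge2^{-A_{k-1}(C'N)}$ for a suitable $C'$.

We use the following count when $k\le3$. Let $1\le a\le K$. A down-set of $\{0,\dots,K\}^2$ that omits $(a,a)$ is determined by the lengths of its first $a$ rows and its first $a$ columns. Both sequences are nonincreasing. So the number of such down-sets is at most
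$$\binom{K+1+a}{a}^2\le(3eK/a)^{2a}. \tag{9}$$

**Two outcomes.** Use a single stage, with $K_1=\Lambda M$. Since $(M,M)\notin R$, there are at most $(3e\Lambda)^{2M}$ truncations by (9). This is at most $e^{\sigma\Lambda M/2}$ for large $\Lambda$, giving (a). Property (b) is immediate.

**Three outcomes.** Put $K_t=\Lambda^tM$. Since $R\subseteq S_M$, it is the union of its $3M$ *layers* $\{x\in R:x_i=v\}$, for $i\in[3]$ and $0\le v<M$. View each layer as a down-set of $\mathbb N^2$. Its *size* is the least $a$ such that it omits $(a,a)$, or $\infty$ if there is no such $a$.

Sort the sizes as $a_1\le\dots\le a_{3M}$, and put $a_{3M+1}=\infty$. The stage of $R$ is the least $t$ with $a_t>K_t$. Thus $t\le3M+1$ and $K_t\le2^{O(M)}$, giving (b).

At stage $t$, every layer other than the first $t-1$ contains the whole square $\{0,\dots,K_t\}^2$. For $i<t$, the $i$-th layer omits $(K_i,K_i)$. So $R[K_t]$ is determined by which layers are the first $t-1$, and by their truncations. By (9), the logarithm of the number of possibilities is at most
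$$(t-1)\ln(3M)+\sum_{i<t}2K_i\ln\frac{3eK_t}{K_i}\ \le\ K_t\Bigl(\frac3\Lambda+2\sum_{j\ge1}\Lambda^{-j}\ln(3e\Lambda^j)\Bigr).$$
The expression in parentheses tends to zero as $\Lambda\to\infty$, giving (a).

**Four or more outcomes.** Put $K_t=\Lambda Mt^2$. List the minimal elements of $\mathbb N^k\setminus R$ as $g_1,g_2,\dots$, in nondecreasing order of $\|\cdot\|_\infty$. The stage of $R$ is the least $t$ such that either $g_t$ does not exist or $\|g_t\|_\infty>K_t$.

At stage $t$, the truncation $R[K_t]$ is determined by $g_1,\dots,g_{t-1}$, all of which lie in $\{0,\dots,K_t\}^k$. Using $\ln(1+K)\le\sqrt K$, the number of possibilities is at most
$$(K_t+1)^{kt}\le e^{kt\sqrt{K_t}}\le e^{kK_t/\sqrt\Lambda}.$$
This gives (a) for large $\Lambda$.

The vectors $g_1,\dots,g_{t-1}$ satisfy the hypothesis of Lemma 7 with $W=\Lambda M$. So $t-1\le A_{k-1}(4k\Lambda M+3)$. Since $A_{k-1}(n+1)\ge2^{A_{k-1}(n)}$, it follows that $K_t=\Lambda Mt^2\le A_{k-1}(O(M))$, giving (b). $\square$

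*Proof of Theorem 3.* Let $\varepsilon=2^{-A_{k-1}(C'N)}$. Extend each interval of Lemma 3 by $\varepsilon$ on both sides, which at most triples its length. Let $X$ be the part of $(1,N]$ covered by the extended intervals. Its measure is at most $2^{-N}$.

If $L\in(1,N]\setminus X$, no down-set has weight in $[L,L+\varepsilon]$. So any perfectly accurate policy has $V_B>L+\varepsilon$. By (2),
$$d>\frac{\varepsilon}{N(N+1)}\ge2^{-A_{k-1}(C'N)-2N}\ge2^{-A_{k-1}((C'+1)N)}.$$
Take $C=C'+1$. $\square$

*Proof of Corollary 1.* Let $\alpha=\alpha_{k-1}(\log_2(1/d))\ge1$. If $L\ge\max(1/c_0,\alpha/\gamma)$, then $A_{k-1}(\lfloor\gamma L\rfloor)\ge\log_2(1/d)$, and Theorem 2 applies. So $1/c^*=O(\alpha)$.

For the other direction, let $N=\lfloor(\alpha-1)/C\rfloor$. If $N<2$, then $\alpha=O(1)$, and $1/c^*\ge1$ suffices. Otherwise $A_{k-1}(CN)<\log_2(1/d)$. Theorem 3 then gives some $L\in(N-1,N]$ such that $G$ and $B$ are not separable at cost $1/L$. So $1/c^*\ge N-1=\Omega(\alpha)$. $\square$

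*Proof of Proposition 2.* Since $G$ has full support, the rejected down-set $R$ contains only vectors of size less than $n$. Hence $L\le w(R)\le n$. Since $B$ is uniform, $w(R)$ is an integer multiple of $k^{-n}$.

The number $(k+1)k^n(w(R)-L)$ is therefore a nonnegative integer. It is congruent to $-k^n$ modulo $k+1$, so it is not zero. Thus $w(R)\ge L+1/((k+1)k^n)$, and (2) gives
$$1/d<(k+1)\,k^nL(L+1)\le(k+1)\,k^n\,n(n+1).$$
So $\log(1/d)=O(n)$. Together with $L\le n$, this proves the proposition. $\square$
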